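\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\RPCA}{\text{\sf RPCA}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\pf}{\par\smallskip\noindent\textbf{Proof:~}}
\newcommand{\done}{\hfill$\blacksquare$}

\title{An Exact Bias Trick for Centered Robust\\ Principal Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The bias trick of He, Wan and Schweitzer reduces centered Robust Principal Component Analysis (RPCA) to uncentered RPCA, with an error that vanishes as the bias tends to infinity. We give a version that has no error at an explicit finite bias. It preserves the optimal value and every approximation ratio, for any fraction of outliers. We also find the bias that the original trick needs for a $(1+\epsilon)$-approximation, including the best leading constant. This bias does not depend on the outliers, provided that they are a minority.
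\end{abstract}

\section{Introduction}
Outlier based RPCA discards $k$ of $n$ data points so that the others lie as close as possible to a subspace of dimension $r$. The subspace is linear in the uncentered variant and affine in the centered variant. Without outliers one passes between the two by subtracting the mean. With outliers the relevant mean is that of the retained points, and it is part of the solution.

He, Wan and Schweitzer~\cite{HWS} proposed to append a constant $b$ to every point and call an uncentered algorithm. We refer to this as the \emph{one-row trick}. Their theorem says that on a fixed data matrix with mean $\mu$, any accuracy is reached when $b$ is a large enough multiple of $\|\mu\|$. It does not relate the multiple to the accuracy, and it does not bound the loss incurred when the algorithm also chooses the outliers. The method is developed further in~\cite{WHS}.\footnote{We did not have the full text of~\cite{WHS}. Theorem~3 below, which concerns PCA without outliers, may overlap with its analysis.}

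Other general approaches to centering are approximate as well, or need assumptions on the data. Maalouf, Statman and Feldman~\cite{MSF} use the same extra coordinate to compute sensitivities for coresets. For squared distances and relative error $O(\epsilon)$ they take $b=1+4\max_i\|x_i\|^2/\epsilon^4$, which grows with the worst outlier. Deshpande and Pratap~\cite{DP} turn their multiplicative guarantee for linear subspaces into an additive one for affine subspaces. Symmetrization~\cite{Dum,ML} removes the center by working with the differences $x_i-x_j$. However, the differences that an RPCA algorithm retains need not be the differences of one set of points. The spectral comparisons in~\cite{CJ,Hon,KY} concern PCA without outliers. We know of no earlier exact reduction from centered to uncentered RPCA.

Our main result is such a reduction. It combines symmetrization with several bias rows, arranged so that an inconsistent choice of differences never pays. The reduction takes polynomial time, makes one call to the uncentered algorithm, and needs no gap or separation assumption. For any fixed outlier fraction below 1 it uses $O(n^2)$ columns. This order is necessary for constructions that reproduce the covariance matrices linearly.

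We also give a sharp analysis of the one-row trick. If at most a third of the points are discarded, an optimal uncentered algorithm becomes a $(1+\epsilon)$-approximate centered one as soon as $b>(3/\sqrt\epsilon+2)\nu$, where $\nu$ is the root mean square norm of the $n-k$ shortest points. Our general bound covers all $k<n/2$, and an example matches its leading constant. The same example shows that no bound on the size of the data yields a bias at which the one-row trick is always optimal.

\section{The Exact Bias Trick}\label{sec:trick}
Let $X=(x_1\ldots x_n)$ be of size $m\times n$, with column mean $\mu$ and covariance matrix $C$. Let $h=n-k$ be the number of retained points. We assume throughout that $h\ge3$ and $0\le r<\min(m,h)$. The eigenvalues of a positive semidefinite matrix $M$ are written $\lambda_1(M)\ge\lambda_2(M)\ge\cdots$, continued by zeros, and $\tau_r(M)=\sum_{j>r}\lambda_j(M)$. For a set $S$ of $h$ indices put
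\[
\mu_S=\frac1h\sum_{i\in S}x_i,\qquad
C_S=\frac1h\sum_{i\in S}(x_i-\mu_S)(x_i-\mu_S)^\top,\qquad
E(S)=\tau_r(C_S).
\]
Thus $E(S)$ is the mean squared distance of these points from their best affine subspace of dimension $r$. Centered RPCA asks for a set attaining $E^*=\min_S E(S)$.

An uncentered algorithm $\RPCA()$ receives a matrix $Y$, a rank $d$, and a number $H$. It returns a set $T$ of $H$ columns, which form a submatrix $Y_T$. The algorithm has \emph{ratio} $\gamma\ge1$ if $\tau_d(Y_TY_T^\top)$ is at most $\gamma$ times its smallest possible value. Given such an algorithm, proceed as follows.

\begin{description}
\item[1.] Set $q=\lceil 20n/h\rceil$ and $w=\lceil 4n/q\rceil$, and take any
\begin{equation}\label{bias}
b>4n^2\sqrt{hq^3\tr C}.
\end{equation}
Index the standard basis of $\R^{nq}$ as $e_{i,\ell}$, for $1\le i\le n$ and $1\le\ell\le q$. Put $e_{i,0}=0$.

\item[2.] For all $i<j$ and $1\le\ell\le q$, create the two \emph{pair columns}
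\[
\begin{pmatrix}x_i-x_j\\ b(e_{i,\ell}-e_{j,\ell})\end{pmatrix},\qquad
\begin{pmatrix}x_j-x_i\\ b(e_{i,\ell}-e_{j,\ell})\end{pmatrix}.
\]

\item[3.] For all $i$ and $0\le\ell'<\ell\le q$, create $w$ copies of
\[
\begin{pmatrix}0\\ b(e_{i,\ell}-e_{i,\ell'})\end{pmatrix}.
\]
These are the \emph{anchors of $i$}. Let $Y$ consist of all pair columns and anchors.

\item[4.] Call $\RPCA()$ on $Y$ with rank $qh+r$ and $H=qh(h-1)+hw\binom{q+1}{2}$. Let $T$ be its output.

\item[5.] Let $d_i$ be the rank of the anchors of $i$ that belong to $T$. Return the set $S$ of $h$ indices with the largest $d_i$, breaking ties arbitrarily.
\end{description}

The matrix $Y$ has $m+nq$ rows and $O(qn^2)=O(n^3/h)$ columns, and the rank in Step~4 is at most $21n+r$. For rational data, $b$ can be an integer of polynomial bit length. The new instance is considerably larger than the old one, so the purpose of the procedure is exactness and we claim no speedup. When a small error is acceptable, the one-row trick with the bias of Theorem~4 is much cheaper.

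\section{Correctness of the Two Tricks}\label{sec:correct}
This section states the results, and the Appendix contains their proofs. For a set $S$ of $h$ indices, let $T_S$ consist of the anchors of all $i\in S$ and the pair columns with $i,j\in S$. It has exactly $H$ columns. For any set $T$ of $H$ columns write
\[
\mathcal E(T)=\frac{\tau_{qh+r}(Y_TY_T^\top)}{2qh^2}.
\]

\paragraph{Theorem 1.} For every $X$ and every $b$ satisfying~\eqref{bias}:
\begin{description}
\item[Part 1.] For every $S$ and $1\le j\le m$,
\[
\lambda_{qh+j}(Y_{T_S}Y_{T_S}^\top)=2qh^2\lambda_j(C_S).
\]
If this eigenvalue is nonzero, its eigenvectors are the corresponding eigenvectors of $C_S$, padded with zeros. In particular $\mathcal E(T_S)=E(S)$.
\item[Part 2.] Let $T$ be any set of $H$ columns, and let Step~5 produce $S$ from it. If $T\ne T_S$ then $\mathcal E(T)\ge\bigl(1+\frac1{10h}\bigr)E(S)$.
\item[Part 3.] $\min_T\mathcal E(T)=E^*$. If $\RPCA()$ has ratio $\gamma$, the procedure returns a set with $E(S)\le\gamma E^*$. In particular, an optimal uncentered algorithm gives an optimal centered one.
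\end{description}

In this construction $C_S$ is a fixed multiple of the leading $m\times m$ block of $Y_{T_S}Y_{T_S}^\top$. Any construction with a property of this kind needs quadratically many columns, even if it is tailored to the data.

\paragraph{Theorem 2.} Let $x_1,\ldots,x_n$ be affinely independent and let $k\ge2$. Suppose that a matrix $Y$ and a linear map $\Phi$ have the property that each $C_S$ equals $\Phi(Y_TY_T^\top)$ for some set $T$ of columns. Then $Y$ has at least $\binom n2$ columns.

\medskip
We turn to the one-row trick. Let $X_b$ be $X$ with an additional row whose entries all equal $b>0$, and let $B_b=\frac1nX_bX_b^\top$. For $\lambda,a\ge0$ let $\phi(\lambda,a,b)$ be the smaller eigenvalue of
\begin{equation}\label{two}
\begin{pmatrix}\lambda+a^2&ab\\ ab&b^2\end{pmatrix},
\end{equation}
that is, the smaller root $t$ of
\begin{equation}\label{quad}
(b^2-t)(\lambda-t)=a^2t.
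\end{equation}
The roots are nonnegative, with product $b^2\lambda$ and sum $b^2+a^2+\lambda$, and $\lambda$ lies between them. Hence
\begin{equation}\label{phi}
\frac{b^2\lambda}{b^2+a^2+\lambda}\le\phi(\lambda,a,b)\le\lambda.
\end{equation}

\paragraph{Theorem 3.} Let $1\le j\le m$, $\lambda_j=\lambda_j(C)$ and $t_j=\lambda_{j+1}(B_b)$.
\begin{description}
\item[Part 1.] For every $b>0$ we have $\phi(\lambda_j,\|\mu\|,b)\le t_j\le\lambda_j$.
\item[Part 2.] If $\epsilon>0$ and $b^2>\lambda_j+\|\mu\|^2/\epsilon$, then $\lambda_j\le(1+\epsilon)t_j$. Moreover, the first $m$ entries of any eigenvector of $B_b$ for $t_j$ form a vector $v\ne0$ with $\|Cv-\lambda_jv\|\le\epsilon\lambda_j\|v\|$.
\end{description}

This is a quantitative form of the theorem of~\cite{HWS}. Applying it to every candidate set $S$ would require a bias larger than $\max_S\|\mu_S\|$, and a single outlier can make that arbitrarily large. The next theorem needs only one well-behaved set.

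\paragraph{Theorem 4.} Let $k<n/2$, let $\epsilon>0$, and let $\RPCA()$ have ratio $\gamma$. Take any set $R$ of $h$ indices and define
\[
\kappa=\sqrt{\frac{k}{n-2k}},\qquad
\rho=\|\mu_R\|+\kappa\Bigl(\sqrt{\lambda_1(C_R)}+\sqrt{\gamma E^*}\Bigr).
\]
Suppose that
\begin{equation}\label{onerow}
b>\frac{\rho}{\sqrt\epsilon}+(1+\kappa)\sqrt{\gamma E^*}.
\end{equation}
Then $\RPCA()$, run on $X_b$ with rank $r+1$ and $h$ retained columns, returns a set $S$ with $E(S)\le(1+\epsilon)\gamma E^*$.

\medskip
Taking for $R$ the uncorrupted points and using $E^*\le E(R)$ gives a bias that works wherever the outliers are placed. For a computable bias, let $R$ index the $h$ shortest columns and put $\nu^2=\frac1h\sum_{i\in R}\|x_i\|^2$. Each of $\|\mu_R\|^2$, $\lambda_1(C_R)$ and $E^*$ is at most $\nu^2$. For $\gamma=1$ and $k\le n/3$ we have $\kappa\le1$, and so $b>(3/\sqrt\epsilon+2)\nu$ suffices.

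\section{Examples}
The following three examples show that the analysis of the one-row trick is sharp.

\paragraph{Eigenvalues.}
Suppose that $C$ has rank $j$ and that $\mu$ is parallel to its $j$th eigenvector. The nonzero eigenvalues of $B_b$ are then $\lambda_1,\ldots,\lambda_{j-1}$ and the two eigenvalues of~\eqref{two} for $\lambda=\lambda_j$, $a=\|\mu\|$. Thus $t_j=\phi(\lambda_j,\|\mu\|,b)$, and the lower bound of Theorem~3 is attained for every $b$. For $\mu=0$ this value is $\min(\lambda_j,b^2)$. Consequently, a condition that only compares $b$ with a multiple of $\|\mu\|$, as in~\cite{HWS}, does not suffice when $\mu=0$.

\paragraph{Selection of outliers.}
Let $m=2$, $r=1$, $k\ge2$ and $g=n-2k\ge2$. Put $c=h/\sqrt{kg}$, and choose distinct nonzero numbers $z_1,\ldots,z_k$ with $\sum z_i=0$ and $\sum z_i^2=h$. For parameters $M\ge0$, $\alpha\ge2$ and $\xi\in[1,2]$, let $\eta=M+\kappa\alpha$. The data consists of
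\[
k\text{ left points }(\eta-c\alpha,\,z_i),\quad
g\text{ middle points }(\eta,0),\quad
k\text{ right points }(\eta+c\sqrt\xi,\,\alpha z_i).
\]
Let $S_1$ be the left and middle points, and $S_2$ the middle and right points. Direct calculation gives
\[
\mu_{S_1}=(M,0),\quad C_{S_1}=\operatorname{diag}(\alpha^2,1),\qquad
\mu_{S_2}=(\eta+\kappa\sqrt\xi,0),\quad C_{S_2}=\operatorname{diag}(\xi,\alpha^2).
\]
Hence $E(S_1)=1$ and $E(S_2)=\xi$.

Any other set $S$ of $h$ points contains a left point and a right point. Since $g\ge2$, it also contains a second point that is not a left point. Move $(\eta,0)$ to the origin, divide by $\alpha$, and let $\alpha\to\infty$. Uniformly in $\xi$, these three points tend to $(-c,0)$ and to two distinct points of the vertical axis. The limits are not collinear, so $E(S)/\alpha^2$ has a positive limit. Fix $\alpha$ so that $E(S)\ge3$ for all these sets and all $\xi$. Then $E^*=1$, and Theorem~4 with $R=S_1$ and $\gamma=1$ has $\rho=\eta+\kappa$.

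Now let $b$ be large and set $\xi=1+\rho^2/b^2$. The data stays in a bounded region that does not depend on $b$. The uncentered algorithm minimizes the third eigenvalue of the biased second moment matrix of the retained points. For $S_1$ this eigenvalue is $\min(1,\phi(\alpha^2,M,b))=1$. For sets other than $S_1,S_2$ it exceeds 2, by Theorem~3 and~\eqref{phi}. For $S_2$ it is at most $\phi(\xi,\eta+\kappa\sqrt\xi,b)$. This is less than 1, because
\[
(b^2-1)(\xi-1)<\rho^2\le(\eta+\kappa\sqrt\xi)^2
\]
places 1 strictly between the roots of~\eqref{quad}. An optimal uncentered algorithm therefore returns $S_2$, and
\[
E(S_2)=\bigl(1+\rho^2/b^2\bigr)E^*.
\]
It follows that $\rho$ in~\eqref{onerow} cannot be replaced by a smaller multiple of $\rho$. It also follows that for every large $b$ the one-row trick selects the wrong outliers on some input from a fixed bounded region. Theorem~1 thus has no analogue for that trick.

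\paragraph{Half of the points are outliers.}
Let $k\ge n/2$, $m=1$ and $r=0$, and fix any $b$. Take the inliers $1,\ldots,h$ and the outliers $D+\Lambda i$ for $1\le i\le k$, where $D>h$. Every set other than the inliers has two points at distance at least $\Lambda$, so its centered error is at least $\Lambda^2/(2h)$. The biased error of the inliers is a positive constant. By~\eqref{quad}, that of $h$ outliers tends to 0 as $D\to\infty$. Choosing first $\Lambda$ and then $D$ large makes the ratio of the one-row trick arbitrarily bad. The condition $k<n/2$ is therefore needed in Theorem~4. Theorem~1 has no such condition.

\section*{Appendix: proofs}
Several ingredients have a history. Lemma~1 is an estimate for a large semidefinite penalty added to a symmetric matrix. The limit of such problems is well studied, see for example~\cite{GTV,WX}, and interlacing was applied to centering in~\cite{CJ,Hon}. Representing the edges of a graph by vectors, so that many vectors of small rank reveal a dense subgraph, is the idea of the hardness proof of Hardt and Moitra~\cite{HM}. Theorem~2 rests on a special case of Gottlieb's theorem on inclusion matrices~\cite{Got}, whose short proof we include. Finally, we use the classical identity behind symmetrization:
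\begin{equation}\label{pairs}
\sum_{i<j,\ i,j\in S}(x_i-x_j)(x_i-x_j)^\top=h^2C_S.
\end{equation}

\subsection*{Notation}
For matrices, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\preceq$ is the semidefinite order. Split the matrix of Section~\ref{sec:trick} into its data rows and its bias rows,
\[
Y=\begin{pmatrix}Z\\ bA\end{pmatrix},
\]
and let $Z_T,A_T$ be the restrictions to the columns in $T$. Identity~\eqref{pairs}, applied to all $n$ points, gives $F:=\|Z\|_F^2=2qn^2\tr C$. With $\beta=b/(nq)$, condition~\eqref{bias} reads
\begin{equation}\label{beta}
\beta^2>8hF.
\end{equation}

The difficulty in Theorem~1 is that the algorithm may spend on the bias rows some of the $r$ dimensions intended for the data. Lemmas~1 and~2 describe the error when it does so. Lemma~3 bounds the number of pair columns that it can discard in return, and Lemma~4 shows that this exchange is a loss.

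\subsection*{The exact trick}

\paragraph{Lemma 1.}
Let $W=\begin{pmatrix}U\\ V\end{pmatrix}$, where $V$ has rank $d\ge1$ and its nonzero singular values are at least $\sigma>0$. Let $P$ be the orthogonal projector onto $\ker V$. Put $Q=I-P$, $a=\|UQ\|$ and $\nu_j=\lambda_j(UPU^\top)$. Then $\lambda_d(WW^\top)\ge\sigma^2$, and for all $j\ge1$,
\[
\phi(\nu_j,a,\sigma)\le\lambda_{d+j}(WW^\top)\le\nu_j.
\]
\pf
We may work with $W^\top W=U^\top U+V^\top V$. The first claim follows from $V^\top V\succeq\sigma^2Q$. The compression of $W^\top W$ to $\ker V$, a subspace of codimension $d$, is $PU^\top UP$. Its eigenvalues are the $\nu_j$, so Cauchy interlacing gives the upper bound.

For the lower bound we may assume $\nu_j>0$. We may also assume $a>0$, since the argument uses only $\|UQ\|\le a$ and $\phi$ is continuous. Then $t=\phi(\nu_j,a,\sigma)$ satisfies $0<t<\nu_j$. Put $\theta=t/\nu_j$. For any vector $v$, convexity of the squared norm gives
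\[
\|UPv\|^2=\|Uv-UQv\|^2\le\frac{\|Uv\|^2}{\theta}+\frac{a^2\|Qv\|^2}{1-\theta}.
\]
By~\eqref{quad}, $\theta a^2/(1-\theta)=ta^2/(\nu_j-t)=\sigma^2-t$. Therefore
\[
\|Wv\|^2\ge\|Uv\|^2+\sigma^2\|Qv\|^2\ge\theta\|UPv\|^2+t\|Qv\|^2.
\]
The top $j$ eigenvectors of $PU^\top UP$ lie in the range of $P$. Together with the range of $Q$ they span a space of dimension $d+j$, on which the right side is at least $t\|v\|^2$. The Courant--Fischer theorem completes the proof. \done

\paragraph{Lemma 2.}
For every set $T$ of columns, the nonzero singular values of $bA_T$ are at least $\beta$.
\pf
Let $D=nq$. Form a graph with one node for each row of $A$ and an additional ground node, which stands for all the vectors $e_{i,0}$. Each column of $A_T$ is an edge. For $v\in\R^D$, extended by 0 at the ground, $\|A_T^\top v\|^2$ is the sum over the edges of the squared differences of $v$.

Let $v$ be a unit eigenvector of $A_TA_T^\top$ with a nonzero eigenvalue. After a change of sign, some node $u$ has $v_u\ge D^{-1/2}$. The connected component of $u$ contains a node with value at most 0. This is clear if it contains the ground. Otherwise its indicator vector lies in $\ker A_T^\top$, so $v$ sums to 0 on it. A path of at most $D$ edges joins $u$ to that node. The Cauchy--Schwarz inequality along the path gives $\|A_T^\top v\|^2\ge v_u^2/D\ge D^{-2}$. \done

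\paragraph{Lemma 3.}
Let $|T|=H$, let Step~5 produce $S$ from $T$, and put $s=\rank A_T-qh$. Then $s\ge0$, and $s=0$ implies $T=T_S$. Moreover, the number $p$ of pair columns in $T_S\setminus T$ satisfies $p\le\frac38qhs$.
\pf
Put $\Delta=\sum_{i\in S}(q-d_i)$ and $\delta=\min_{i\in S}d_i$. Then $\Delta\ge0$, $\delta\le q$, and $d_i\le\delta$ for $i\notin S$. Call a row $(i,\ell)$ \emph{outer} if $i\notin S$, and let $d'$ be the rank of the outer rows of $A_T$. Project the column space of $A_T$ onto the outer coordinates. The image has dimension $d'$. The kernel contains the retained anchors of the indices in $S$, which span $qh-\Delta$ dimensions. Anchors of different indices occupy disjoint rows, and so
\begin{equation}\label{outer}
\sum_{i\notin S}d_i\le d'\le\Delta+s.
\end{equation}

The anchors of $i$ are $w$ copies of the edges of a complete graph on $q+1$ nodes, one of which is the ground. A subgraph whose components have $c_1+1,c_2+1,\ldots$ nodes has rank $\sum_uc_u$ and at most $\sum_u\binom{c_u+1}2$ distinct edges. Hence $T$ contains at most $w\binom{d_i+1}2$ anchors of $i$. It follows that
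\begin{equation}\label{lost}
|T_S\setminus T|\ge p+\frac w2\sum_{i\in S}(q-d_i)(q+d_i+1)\ge p+\frac w2(q+\delta+1)\Delta.
\end{equation}

The same estimate and~\eqref{outer} show that $T\setminus T_S$ contains at most $\frac w2(\delta+1)d'$ anchors. To count its pair columns, choose $d'$ outer rows of $A_T$ that span all the outer rows. A pair column in $T\setminus T_S$ is nonzero in some outer row, and hence in one of the chosen rows. Each row of $A$ meets exactly $2(n-1)$ pair columns. Therefore
\begin{equation}\label{gained}
|T\setminus T_S|\le cd'\le c(\Delta+s),\qquad\text{where } c=\frac w2(\delta+1)+2n-2.
\end{equation}
Since $|T|=|T_S|$, the left sides of~\eqref{lost} and~\eqref{gained} are equal. Using $wq\ge4n$ we obtain
\[
p+2\Delta\le p+\Bigl(\frac{wq}2-2n+2\Bigr)\Delta\le cs.
\]
Thus $s\ge0$. If $s=0$ then $\Delta=0$, and~\eqref{gained} gives $T=T_S$. Finally, from $w\le4n/q+1$, $n\le qh/20$, $q\ge20$ and $h\ge3$,
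\[
c\le4n+\frac{2n}q+\frac q2\le qh\Bigl(\frac15+\frac1{200}+\frac16\Bigr)<\frac38qh,
\]
which gives the bound on $p$. \done

\paragraph{Lemma 4.}
Let $U$ be an $m\times h$ matrix and let $1\le s\le r<h$ be integers. If $0\preceq K\preceq I$ and $\tr K\le\frac34s$, then
\[
\tau_{r-s}\bigl(U(I-K)U^\top\bigr)\ge\Bigl(1+\frac1{4h}\Bigr)\tau_r(UU^\top).
\]
\pf
Let $G=U^\top U$ and $N=(I-K)^{1/2}$. The left side equals $\tau_{r-s}(NGN)$. If $\Pi$ projects onto the top $r-s$ eigenvectors of $NGN$, this is
\[
\tr\bigl((I-\Pi)NGN\bigr)=\tr G-\tr(G\Omega),\qquad
\Omega=I-N(I-\Pi)N=K+N\Pi N.
\]
The two expressions for $\Omega$ show that $0\preceq\Omega\preceq I$ and $\tr\Omega\le\frac34s+r-s\le r-\frac14$. In an eigenbasis of $G$, the diagonal entries of $\Omega$ therefore lie in $[0,1]$ and sum to at most $r-\frac14$. Hence
\[
\tr(G\Omega)\le\lambda_1(G)+\cdots+\lambda_{r-1}(G)+\tfrac34\lambda_r(G).
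\]
So the left side is at least $\tau_r(G)+\frac14\lambda_r(G)$. Since $G$ is $h\times h$, we have $\lambda_r(G)\ge\tau_r(G)/h$. \done

\paragraph{Proof of Theorem 1.}
\emph{Part 1.} Let $T=T_S$. Anchors vanish in the data rows, and the two pair columns of a triple $(i,j,\ell)$ have opposite data parts and equal bias parts. Hence $Z_TA_T^\top=0$. With~\eqref{pairs} this gives
\[
Y_TY_T^\top=\begin{pmatrix}2qh^2C_S&0\\0&b^2A_TA_T^\top\end{pmatrix}.
\]
The columns of $A_T$ span exactly the coordinates $(i,\ell)$ with $i\in S$. By Lemma~2, the lower block has $qh$ eigenvalues that are at least $\beta^2$, and its other eigenvalues are 0. The trace of the upper block is
\begin{equation}\label{trace}
2qh^2\tr C_S=\|Z_{T_S}\|_F^2\le F<\beta^2.
\end{equation}
So the $qh$ largest eigenvalues come from the lower block, and they are followed by the eigenvalues of the upper block. This proves Part~1.

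\smallskip\noindent
\emph{Part 2.} Let $s$ and $p$ be as in Lemma~3. Since $T\ne T_S$, we have $s\ge1$. By Lemma~2 we may apply Lemma~1 to $Y_T$ with $d=qh+s$ and $\sigma=\beta$. If $s>r$, then~\eqref{beta} and~\eqref{trace} give
\[
2qh^2\mathcal E(T)\ge\lambda_{qh+s}(Y_TY_T^\top)\ge\beta^2\ge8h\cdot2qh^2E(S),
\]
which is more than required.

Suppose now that $s\le r$, and let $P$ project onto $\ker A_T$. The quantities in Lemma~1 satisfy
\[
a^2+\nu_j\le\|Z_T(I-P)\|_F^2+\|Z_TP\|_F^2\le F.
\]
By~\eqref{phi} and~\eqref{beta}, $\phi(\nu_j,a,\beta)\ge(1-\frac1{8h})\nu_j$. Summing over $j>r-s$ yields
\begin{equation}\label{limit}
2qh^2\mathcal E(T)\ge\Bigl(1-\frac1{8h}\Bigr)\tau_{r-s}(Z_TPZ_T^\top).
\end{equation}

Consider the triples $(i,j,\ell)$ with $i<j$ in $S$ and $1\le\ell\le q$. Call a triple \emph{whole} if both of its pair columns are in $T$, and \emph{broken} otherwise. At most $p$ triples are broken. For a whole triple, take the vector with entries $1/\sqrt2$ and $-1/\sqrt2$ on its two columns and 0 elsewhere. It lies in $\ker A_T$, and $Z_T$ maps it to $\sqrt2(x_i-x_j)$. These vectors are orthonormal, so
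\begin{equation}\label{whole}
Z_TPZ_T^\top\succeq2\sum_{\text{whole}}(x_i-x_j)(x_i-x_j)^\top.
\end{equation}
Let $U$ have the columns $(x_i-\mu_S)/\sqrt h$ for $i\in S$, and let $f_i$, $i\in S$, be the standard basis of $\R^h$. Then $UU^\top=C_S$ and $x_i-x_j=\sqrt h\,U(f_i-f_j)$. Define
\[
K=\frac1{qh}\sum_{\text{broken}}(f_i-f_j)(f_i-f_j)^\top.
\]
The same expression summed over all triples is $I-\frac1h\mathbf1\mathbf1^\top$, so $0\preceq K\preceq I$. By Lemma~3, $\tr K\le2p/(qh)\le\frac34s$. By~\eqref{pairs}, the right side of~\eqref{whole} equals $2qh^2U(I-K)U^\top$. Eigenvalues are monotone in the semidefinite order, so~\eqref{limit} and Lemma~4 give
\[
\mathcal E(T)\ge\Bigl(1-\frac1{8h}\Bigr)\Bigl(1+\frac1{4h}\Bigr)E(S)\ge\Bigl(1+\frac1{10h}\Bigr)E(S).
\]

\smallskip\noindent
\emph{Part 3.} By Parts~1 and~2, every $T$ and the set $S$ produced from it satisfy $E^*\le E(S)\le\mathcal E(T)$. An optimal set $S^*$ has $\mathcal E(T_{S^*})=E^*$. Hence $\min_T\mathcal E(T)=E^*$, and the output of Step~4 satisfies $E(S)\le\mathcal E(T)\le\gamma E^*$. \done

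\paragraph{Proof of Theorem 2.}
Every $C_S$ lies in the span of the matrices $\Phi(yy^\top)$, where $y$ runs over the columns of $Y$. It suffices to show that the $C_S$ span a space of dimension $\binom n2$.

By affine independence, some linear map sends each $x_i-x_j$ to the difference of the $i$th and $j$th standard basis vectors of $\R^n$. Comparing off-diagonal entries after this map shows that the $\binom n2$ matrices $(x_i-x_j)(x_i-x_j)^\top$ are linearly independent. In view of~\eqref{pairs}, it remains to show that a function $f$ on unordered pairs vanishes if it sums to 0 over the pairs of every set of size $h$.

Fix $i\ne i'$, and let $J$ be any set of $h-1$ other indices. Subtracting the equations for $J\cup\{i\}$ and $J\cup\{i'\}$ gives $\sum_{j\in J}(f_{ij}-f_{i'j})=0$. Since $1\le h-1\le n-3$, exchanging one element of $J$ shows that $f_{ij}-f_{i'j}$ is the same for all $j\ne i,i'$. It is therefore 0. Thus $f$ agrees on any two pairs with a common index, so $f$ is constant, and the constant is 0. \done

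\subsection*{The one-row trick}

\paragraph{Proof of Theorem 3.}
Apply Lemma~1 with $U=X/\sqrt n$ and $V=b\mathbf1^\top/\sqrt n$. Here $d=1$, $\sigma=b$, $a=\|\mu\|$ and $UPU^\top=C$. This proves Part~1.

For Part~2 write $\phi=\phi(\lambda_j,\|\mu\|,b)$. By~\eqref{quad},
\[
0\le\lambda_j-t_j\le\lambda_j-\phi=\frac{\phi\|\mu\|^2}{b^2-\phi}\le\epsilon\phi\le\epsilon t_j.
\]
An eigenvector $(v,\omega)$ of $B_b$ for $t_j$ satisfies
\[
Cv+(\mu^\top v+b\omega)\mu=t_jv,\qquad b(\mu^\top v+b\omega)=t_j\omega.
\]
The second equation gives $\omega=-b\mu^\top v/(b^2-t_j)$, and so $v\ne0$. Inserting this in the first equation,
\[
Cv-\lambda_jv=\Bigl(\frac{t_j}{b^2-t_j}\mu\mu^\top-(\lambda_j-t_j)I\Bigr)v.
\]
The matrix on the right is a difference of two positive semidefinite matrices, each of norm at most $\epsilon\lambda_j$. Its norm is therefore at most $\epsilon\lambda_j$. \done

\paragraph{Lemma 5.}
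Let $k<n/2$. For any two sets $R,S$ of $h$ indices and any unit vector $u$,
\[
|u^\top\mu_S-u^\top\mu_R|\le\kappa\Bigl(\sqrt{u^\top C_Su}+\sqrt{u^\top C_Ru}\Bigr).
\]
\pf
The two sets have a common subset $J$ of size $g=n-2k=h-k$. Let $\bar y_J$ be the mean of $y_i=u^\top x_i$ over $J$. For $i$ uniform in $S$, the covariance of $y_i$ with the indicator of $J$ is $\frac gh(\bar y_J-u^\top\mu_S)$, and that indicator has variance $gk/h^2$. By the Cauchy--Schwarz inequality, $|\bar y_J-u^\top\mu_S|\le\kappa\sqrt{u^\top C_Su}$. Add the same bound for $R$. \done

\paragraph{Proof of Theorem 4.}
Put $e=\gamma E^*$. Let $L\subset\R^{m+1}$ be a best linear subspace of dimension $r+1$ for the biased points $(x_i,b)$, $i\in S$. By Theorem~3 applied to an optimal centered set, the smallest mean biased error is at most $E^*$. Hence
\begin{equation}\label{Lerr}
\frac1h\sum_{i\in S}\operatorname{dist}\bigl((x_i,b),L\bigr)^2\le e<b^2.
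\end{equation}
In particular $L$ is not contained in $\R^m\times\{0\}$, so $V=\{v:(v,0)\in L\}$ has dimension $r$. The space $L$ is spanned by $V\times\{0\}$ and a vector $(\delta u,b)$, where $\delta\ge0$ and $u\perp V$ is a unit vector. Its orthogonal complement is the orthogonal sum of $(V+\R u)^\perp\times\{0\}$ and the line through $(bu,-\delta)$.

The left side of~\eqref{Lerr} splits accordingly into two terms. The first is
\[
e_0=\frac1h\sum_{i\in S}\operatorname{dist}(x_i,V+\R u)^2.
\]
The second is the Rayleigh quotient, at $(b,-\delta)$, of the second moment matrix of the planar points $(u^\top x_i,b)$, $i\in S$. Put $\sigma^2=u^\top C_Su$ and $a=|u^\top\mu_S|$. By~\eqref{two}, the smaller eigenvalue of that matrix is $t=\phi(\sigma^2,a,b)$. Therefore $e_0+t\le e$.

On the other hand, subtracting the mean does not increase a second moment, so the affine subspace $\mu_S+V$ shows that $E(S)\le e_0+\sigma^2$. It remains to prove that $\sigma^2\le(1+\epsilon)t$.

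This is trivial if $\sigma=0$. Otherwise $0<t\le\sigma^2$, and we write $\sigma^2=t(1+z^2)$ with $z\ge0$. Equation~\eqref{quad} becomes $z\sqrt{b^2-t}=a$. Since $t\le e$, we have $\sqrt{b^2-t}\ge b-\sqrt e$ and $\sigma\le\sqrt e\,(1+z)$. Lemma~5 now gives
\[
z(b-\sqrt e)\le a\le\|\mu_R\|+\kappa\sqrt{\lambda_1(C_R)}+\kappa\sigma\le\rho+\kappa\sqrt e\,z.
\]
By~\eqref{onerow}, $z\le\rho/\bigl(b-(1+\kappa)\sqrt e\bigr)\le\sqrt\epsilon$, as required. \done

\end{document}
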